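\documentclass[aip,jmp,reprint,onecolumn,a4paper,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\def\tr{\operatorname{tr}}
\def\cs{\mathcal{C}^\star}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\CC{\mathbb{C}}

\begin{document}

\title{\texorpdfstring{Semidefinite Relaxations in $\cs$-Algebras from a Single Identity}{Semidefinite Relaxations in C*-Algebras from a Single Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimization over the positive functionals of a $\cs$-algebra can be relaxed by testing positivity only on squares from a finite dimensional subspace. The main theorem of Koßmann, Schwonnek and Steinberg identifies this relaxation with an explicit matrix SDP.

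We prove their theorem in a few lines by evaluating one identity, the classical one that defines a moment matrix. No spectral decomposition, quotient space or auxiliary lemma is used. We also show that their separate convergence theorem fails as stated, and we give a necessary and sufficient condition for convergence of normalized programs.
\end{abstract}

\maketitle

\section{Introduction}

Many questions in quantum information theory ask for the least expectation value of an observable under linear constraints on the state. When the algebra of observables is infinite dimensional, one usually settles for lower bounds computed by semidefinite programs (SDPs). The best known constructions are those of Lasserre~\cite{lasserre} for polynomials and of Navascués, Pironio and Acín (NPA)~\cite{npa,pna} for quantum correlations and noncommutative polynomials.

Koßmann, Schwonnek and Steinberg~\cite{kss} formulate such a construction for an arbitrary finite sequence in an arbitrary $\cs$-algebra. The result they designate as their main theorem (Theorem~7, ``Relaxation'') writes the relaxed problem as a matrix SDP. Their derivation uses a linear map $\phi$ from matrices to the algebra. They prove that $\phi$ is positive by a spectral decomposition, pass to the quotient by $\ker\phi$, and identify the relevant dual space through a chain of two isomorphisms.

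Here we prove the full theorem without these steps. The identity
\[
\omega(\phi(M))=\tr(\rho M)
\]
pairs a functional $\omega$ with a matrix $\rho$, and each line of the SDP is this identity for a particular choice of $M$.

The mechanism is not new. The passage from a quantum state to a positive matrix that obeys the linear relations of the algebra is Proposition~4 of NPA~\cite{npa}. For real forms, the equivalence between positivity on squares and positivity of the moment matrix is recorded as well known by Blekherman~\cite{blekherman} (Lemma~2.1). Our point is that this calculation, read in both directions, already gives the whole theorem. The resulting proof is simpler than that of Ref.~\onlinecite{kss}, the only one we know that is written in this generality. We do not claim to have shortened the classical calculation in the special cases where it was already available.

\section{Preliminaries and introductory example}\label{sec:prelim}

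Throughout, $^*$ denotes the involution of the algebra and the conjugate transpose of matrices and vectors. For $\rho\in\CC^{n\times n}$ we write $\rho\ge0$ if $x^*\rho x\in[0,\infty)$ for all $x\in\CC^n$.\footnote{Such a matrix is hermitian by polarization, so this is the usual notion of positive semidefiniteness.}

The argument is already visible for a single observable $u=u^*$ with $u^2=1$ and $u\neq\pm1$. Tabulate the values of a linear functional $\omega$ on the products of $1$ and $u$:
\[
\rho=\begin{pmatrix}\omega(1)&\omega(u)\\ \omega(u)&\omega(u^2)\end{pmatrix}.
\]
A matrix is such a table exactly when it assigns equal values to equal products, that is, when $\rho_{11}=\rho_{22}$ and $\rho_{12}=\rho_{21}$. For $v=x_11+x_2u$ we have $\omega(vv^*)=x^*\rho x$. Thus relations in the algebra become linear equations for $\rho$, and positivity on squares becomes $\rho\geq0$.

In Section~\ref{sec:sdp} we recall the optimization problem. Section~\ref{sec:relax} contains the relaxation theorem and its complete proof. Section~\ref{sec:conv} treats the separate question of convergence and is not needed for that proof.

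\section{\texorpdfstring{Semidefinite programs on $\cs$-algebras}{Semidefinite programs on C*-algebras}}\label{sec:sdp}

A linear functional $\omega$ on a $\cs$-algebra $\A$ is \emph{positive} if $\omega(aa^*)\ge0$ for all $a\in\A$. We use the following definition from Ref.~\onlinecite{kss}.

\begin{definition}
Selfadjoint elements $F_0,\dots,F_m\in\A$ and real numbers $f_1,\dots,f_m$ define the \emph{$\cs$-SDP}
\begin{equation}\label{eq:sdp}
\begin{aligned}
c:=\inf\quad&\omega(F_0)\\
\text{s.t.}\quad&\omega(F_i)\le f_i\qquad(1\le i\le m),\\
&\omega:\A\to\CC\ \text{ linear and positive}.
\end{aligned}
\end{equation}
\end{definition}

All infima are taken in $[-\infty,\infty]$, with $\inf\emptyset=\infty$. The algebra need not have a unit, and the program need not be feasible or bounded.

\section{Finite dimensional relaxations}\label{sec:relax}

\subsection{Construction of the relaxation}

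Fix $\gamma_1,\dots,\gamma_n\in\A$, possibly linearly dependent, and let $V$ be their span. Put
\[
\phi:\CC^{n\times n}\to\A,\qquad \phi(M)=\sum_{j,k=1}^nM_{jk}\,\gamma_j\gamma_k^*,\qquad Q:=\phi(\CC^{n\times n}).
\]
As in Ref.~\onlinecite{kss}, the sequence is chosen so that $F_0,\dots,F_m\in Q$. The relaxation is
\begin{equation}\label{eq:relax}
\begin{aligned}
c_n:=\inf\quad&\omega(F_0)\\
\text{s.t.}\quad&\omega(F_i)\le f_i&&(1\le i\le m),\\
&\omega:Q\to\CC\ \text{ linear},\\
&\omega(vv^*)\ge0&&(v\in V).
\end{aligned}
\end{equation}
The last line says that $\omega$ lies in the dual of the cone $\Sigma_2$ of finite sums of squares $vv^*$ with $v\in V$.\footnote{This is program (36) of Ref.~\onlinecite{kss}. There the functionals are restricted to the span of the $F_i$, which changes none of the numbers $\omega(F_i)$. It is also immaterial whether they are defined on $Q$ or on $\A$, since linear functionals extend from subspaces.} Every feasible point of \eqref{eq:sdp} restricts to a feasible point of \eqref{eq:relax}, so $c_n\le c$.

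\subsection{The relaxation as a matrix SDP}

\begin{theorem}[Relaxation; Theorem~7 of Ref.~\onlinecite{kss}]\label{thm:relax}
Let $M_0,\dots,M_m$ be any matrices with $\phi(M_i)=F_i$, and let $K_1,\dots,K_r$ be any matrices that span $\ker\phi$. Then \eqref{eq:relax} is equivalent to the following SDP in $\rho\in\CC^{n\times n}$:
\begin{equation}\label{eq:matrix}
\begin{aligned}
\inf\quad&\tr(\rho M_0)\\
\text{s.t.}\quad&\tr(\rho M_i)\le f_i&&(1\le i\le m),\\
&\tr(\rho K_l)=0&&(1\le l\le r),\\
&\rho\ge0.
\end{aligned}
\end{equation}
More precisely, there is a bijection between the two feasible sets that preserves the objective.
\end{theorem}

\begin{proof}
Pair a linear functional $\omega$ on $Q$ with a matrix $\rho$ if
\begin{equation}\label{eq:key}
\omega(\phi(M))=\tr(\rho M)\qquad\text{for all }M\in\CC^{n\times n}.
\end{equation}
Given $\omega$, this holds for exactly one $\rho$, namely $\rho_{kj}=\omega(\gamma_j\gamma_k^*)$. Given $\rho$, it prescribes $\omega$ on all of $Q$. The prescription is unambiguous, and then linear, exactly when $\phi(M)=0$ implies $\tr(\rho M)=0$, that is, when $\tr(\rho K_l)=0$ for all $l$.

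Now insert $M=M_i$ and $M=xx^*$ with $x\in\CC^n$ into \eqref{eq:key}:
\[
\omega(F_i)=\tr(\rho M_i),\qquad\quad
\omega(vv^*)=x^*\rho x\quad\text{for }v=\textstyle\sum_jx_j\gamma_j .
\]
The first equation matches the objectives and the inequality constraints. The second matches the positivity constraints, because $v$ runs through $V$ as $x$ runs through $\CC^n$.
\end{proof}

The proof never uses the norm, so the theorem holds in every complex $*$-algebra.

\begin{rem}[Standard form]
The matrices $M_i$ and $K_l$ need not be hermitian. Since $\phi(M^*)=\phi(M)^*$, we may always replace $M_i$ by $(M_i+M_i^*)/2$ and take a basis of $\ker\phi$ consisting of hermitian matrices. Then \eqref{eq:matrix} is a standard SDP with one $n\times n$ variable, $m$ inequalities and at most $n^2$ real equations. This is the sense in which Ref.~\onlinecite{kss} calls the relaxation efficiently computable.
\end{rem}

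\begin{rem}[A misprint]
The matrix program in Ref.~\onlinecite{kss} is printed with $\ge f_i$, while the relaxation has $\le f_i$. The directions must agree: for $\A=\CC$, $n=m=1$ and $\gamma_1=F_0=F_1=f_1=1$, the printed programs have the values $1$ and $0$. Our proof works for either direction if it is used in both programs.
\end{rem}

\subsection{The CHSH example}

\begin{example}
Let $\A$ be the universal unital $\cs$-algebra generated by selfadjoint unitaries $A_0,A_1,B_0,B_1$ with $[A_i,B_j]=0$. We minimize $\omega(F_0)$ subject to $\omega(1)=1$, where
\[
F_0=A_0(B_0+B_1)+A_1(B_1-B_0).
\]
Take $\gamma=(A_0,A_1,B_0,B_1)$ and the vectors $x=(\sqrt2,0,1,1)^T$ and $y=(0,\sqrt2,-1,1)^T$. Expanding gives the familiar sum of squares behind Tsirelson's bound~\cite{tsirelson},
\[
\phi(xx^*+yy^*)=8+2\sqrt2\,F_0 .
\]
By \eqref{eq:key}, every feasible $\rho$ satisfies $8+2\sqrt2\,\tr(\rho M_0)=x^*\rho x+y^*\rho y\ge0$, so $c_4\ge-2\sqrt2$. The usual two-qubit strategy attains $-2\sqrt2$. Hence this $4\times4$ relaxation is exact.
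\end{example}

\section{Convergence of the hierarchy}\label{sec:conv}

Now let $(\gamma_k)_{k\ge1}$ be an infinite sequence, and build $V_n$, $Q_n$ and $\Sigma_2^{(n)}$ from its first $n$ terms. From the first level with $F_0,\dots,F_m\in Q_n$ onwards, we have $c_n\le c_{n+1}\le c$.

The theorem in Section~V of Ref.~\onlinecite{kss} asserts $c_n\to c$ under two hypotheses. One is the \emph{base property}, which says that $\bigcup_nV_n$ is dense in $\A$. The other is strong duality for \eqref{eq:sdp} and for every level.\footnote{We understand this in the usual sense: the value equals that of the Lagrange dual $\sup\{\sum_i\lambda_if_i:\lambda\le0,\ F_0-\sum_i\lambda_iF_i\in C\}$, where $C$ is the positive cone of $\A$ or $\Sigma_2^{(n)}$, respectively. The dual displayed in Ref.~\onlinecite{kss} has the opposite sign in the cone constraint and omits $\lambda\le0$.} These hypotheses do not suffice.

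\begin{example}[Failure of convergence]\label{ex:counter}
Let $\A=C([1,2])$ with coordinate function $t$, and let $\gamma_k=t^{k-1}$. The base property holds by the Weierstrass approximation theorem. Minimize $\omega(t^2)$ subject to $\omega(1)=1$, written as two inequalities.

Since $t^2-1\ge0$ in $\A$ and evaluation at $1$ is feasible, the program and its dual both have the value $1$. For $n\ge2$, the space $Q_n$ consists of the polynomials of degree at most $2n-2$. A polynomial is determined by its values on $[1,2]$, so $\omega(q):=q(0)$ is well defined on $Q_n$. It satisfies
\[
\omega(1)=1,\qquad\omega(vv^*)=|v(0)|^2\ge0,\qquad\omega(t^2)=0 .
\]
Moreover, $t^2=\gamma_2\gamma_2^*\in\Sigma_2^{(n)}$. Thus level $n$ and its dual both have the value $0$. Strong duality holds throughout, with all optima attained, and yet $c_n=0$ for every $n\geq2$ while $c=1$.
\end{example}

The base property makes $\bigcup_n\Sigma_2^{(n)}$ dense in the positive cone of $\A$. The argument in Ref.~\onlinecite{kss} then intersects these cones with a finite dimensional affine space, and density can be lost in that step.

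What is needed instead is a Positivstellensatz. For the Lasserre and NPA hierarchies this role is played by the theorems of Putinar~\cite{putinar} and of Helton and McCullough~\cite{hm}. The link with convergence is well known; see Section~3.4 of Ref.~\onlinecite{pna} and the discussion by Josz~\cite{josz}. We adapt it to the present setting.

Call a $\cs$-SDP on a unital algebra \emph{normalized} if its constraints include $\omega(1)=1$, so that its feasible points are states. We use three standard facts~\cite{blackadar}. The states form a nonempty weak-$*$ compact convex set. A selfadjoint element is positive if every state is nonnegative on it. A sum of nonzero positive elements is nonzero.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\A$ be unital and $\gamma_1=1$. Let $\F$ be a real vector space of selfadjoint elements with $1\in\F\subset Q_{n_0}$. The following are equivalent.
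\begin{itemize}
\item[(i)] $c_n\to c$ for every normalized $\cs$-SDP with $F_0,\dots,F_m\in\F$.
\item[(ii)] $p+\varepsilon1\in\bigcup_n\Sigma_2^{(n)}$ for every positive $p\in\F$ and every $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (ii), and fix a real number $f_0<c$. The compact convex set
\[
\{(\omega(F_i)-f_i)_{i=0}^m:\omega\text{ a state}\}\subset\mathbb R^{m+1}
\]
is disjoint from the closed cone $(-\infty,0]^{m+1}$. Strict separation gives $\lambda_0,\dots,\lambda_m\ge0$ and $\delta>0$ such that every state is at least $2\delta$ on
\[
q:=\sum_{i=0}^m\lambda_i(F_i-f_i1).
\]
Hence $q-2\delta1$ is positive, and (ii) gives $q-\delta1\in\Sigma_2^{(n)}$ for some $n\ge n_0$. A feasible $\omega$ at level $n$ with $\omega(F_0)\le f_0$ would satisfy $0\le\omega(q-\delta1)\le-\delta$, which is impossible. So $c_n\ge f_0$, and (i) follows by monotonicity.

For the converse, note first that $\Sigma_2^{(n)}$ is closed. Indeed, it consists of the nonnegative multiples of elements of $\operatorname{conv}\{vv^*:v\in V_n,\ \|v\|=1\}$. This convex hull is compact because $Q_n$ is finite dimensional, and it does not contain $0$.

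Assume (i), and let $p\in\F$ be positive and $\varepsilon>0$. The program that minimizes $\omega(p)$ subject to $\omega(1)=1$ has $c\ge0$, so $c_n>-\varepsilon$ for some $n\ge n_0$. Suppose that $p+\varepsilon1\notin\Sigma_2^{(n)}$. Separation in the selfadjoint part of $Q_n$, followed by complex linear extension, gives a functional $\omega$ that is nonnegative on $\Sigma_2^{(n)}$ and has $\omega(p+\varepsilon1)<0$. Here $\omega(1)=\omega(\gamma_1\gamma_1^*)\ge0$. After adding a small positive multiple of a state and rescaling, we may assume $\omega(1)=1$. Then $c_n\le\omega(p)<-\varepsilon$, a contradiction.
\end{proof}

The theorem assumes neither strong duality nor feasibility. In Example~\ref{ex:counter}, condition (ii) fails for $p=t^2-1$ and every $\varepsilon<1$.

\section{Conclusion}

The relaxation of a $\cs$-SDP and its matrix form are one problem written in two sets of variables, and \eqref{eq:key} is the change of variables. Positivity of $\phi$, the quotient by its kernel and the norm of $\A$ are not needed to see this. The $\cs$-structure matters when one asks whether the relaxations converge. Density of the chosen sequence does not ensure convergence. For normalized programs, the exact requirement is that sums of squares certify every strictly positive element in the span of the data.

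\begin{thebibliography}{99}

\bibitem{lasserre} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' SIAM J. Optim. \textbf{11}, 796--817 (2001).

\bibitem{npa} M.~Navascués, S.~Pironio, and A.~Acín, ``A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations,'' New J. Phys. \textbf{10}, 073013 (2008), arXiv:0803.4290.

\bibitem{pna} S.~Pironio, M.~Navascués, and A.~Acín, ``Convergent relaxations of polynomial optimization problems with noncommuting variables,'' SIAM J. Optim. \textbf{20}, 2157--2180 (2010), arXiv:0903.4368.

\bibitem{kss} G.~Koßmann, R.~Schwonnek, and J.~Steinberg, ``Hierarchies for semidefinite optimization in $\cs$-algebras,'' arXiv:2309.13966 (2023).

\bibitem{blekherman} G.~Blekherman, ``Nonnegative polynomials and sums of squares,'' J. Amer. Math. Soc. \textbf{25}, 617--635 (2012), arXiv:1010.3465.

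\bibitem{tsirelson} B.~S. Cirel'son, ``Quantum generalizations of Bell's inequality,'' Lett. Math. Phys. \textbf{4}, 93--100 (1980).

\bibitem{putinar} M.~Putinar, ``Positive polynomials on compact semi-algebraic sets,'' Indiana Univ. Math. J. \textbf{42}, 969--984 (1993).

\bibitem{hm} J.~W. Helton and S.~A. McCullough, ``A Positivstellensatz for non-commutative polynomials,'' Trans. Amer. Math. Soc. \textbf{356}, 3721--3737 (2004).

\bibitem{josz} C.~Josz, ``Counterexample to global convergence of DSOS and SDSOS hierarchies,'' arXiv:1707.02964 (2017).

\bibitem{blackadar} B.~Blackadar, \emph{Operator Algebras: Theory of $C^*$-Algebras and von Neumann Algebras} (Springer, Berlin, 2006).

\end{thebibliography}

\end{document}
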